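# An explicit worst case for all algebraic transformations and other spectral interior-point methods in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Algebraic transformations of the central path and kernel functions have produced many search directions for semidefinite optimization, but none has an iteration bound of lower order than $\sqrt n\log\frac n\epsilon$. We show that no such direction exists when $\log\frac n\epsilon=\mathscr O(\sqrt n)$. The proof covers a larger class, which we call spectral methods. In each round, such a method may solve any number of Newton systems and compute exact leverage scores, with scalings and right-hand sides formed from earlier results by products and matrix functions. It may choose these functions at random or with full knowledge of the solution, and it need not stay near the central path. For every even $m\ge144$ and every multiple $n$ of $2m$, we construct one problem of order $n$ with $m$ diagonal integer constraints. Started at its central point and run in exact arithmetic, every spectral method needs at least $\min\{\frac m4,\frac18\sqrt m\log\frac n\epsilon\}$ rounds to reach the duality gap $\epsilon$. For $n=2m$ this order is optimal for all $\epsilon\le n/2$. For spectral methods that do not use leverage scores, we also prove an $\Omega(\sqrt n)$ bound on an unweighted shortest path problem with $n$ arcs.

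**Keywords** Semidefinite optimization · Interior-point methods · Algebraic equivalent transformation · Kernel functions · Lower complexity bounds

**Mathematics Subject Classification** 90C22 · 90C51 · 90C60

## 1 Introduction

The interior-point methods (IPMs) that grew out of Karmarkar's algorithm [10] solve linear optimization (LO) and semidefinite optimization (SDO) problems in $\mathscr O(\sqrt n\log\frac n\epsilon)$ iterations. Much work has gone into finding a search direction that does better. Peng et al. [18] and Bai et al. [4] derived directions from kernel functions. Darvay [5] derived them from an algebraic equivalent transformation (AET): a function $\psi$ is applied to the centering equation before it is linearized. Wang and Bai [26] carried his choice $\psi(t)=\sqrt t$ over to SDO, and further transformations were studied in [6,9,11]. Recently, Touil [22] treated the family $\psi(t)=t^{q/2}$ for SDO with full Nesterov–Todd (NT) steps and stated the bound $\mathscr O(q^3\sqrt n\log\frac n\epsilon)$. None of these bounds is of lower order than the classical one.

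A second line of work reweights the barrier using leverage scores. It includes the volumetric barrier [3,23] and the method of Lee and Sidford [12]. Up to logarithmic factors, the latter replaces $\sqrt n$ by $\sqrt m$, where $m$ is the number of constraints. Song and Zhang [20] recently obtained the same dependence for SDO.

The known lower bounds concern more restricted algorithms. Todd and Ye [21] proved that long-step methods with the classical direction may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Vladu [25] points to the distance between this bound and $\sqrt n$, and asks whether the upper bound can be tightened, in particular for flow problems. Other lower bounds assume short steps [17], or iterates that remain in a neighborhood of the central path [1,2,7,14]. They do not exclude a well-chosen $\psi$ combined with long steps.

In this paper we exclude all such choices with a single instance. We define *spectral methods*, which work in rounds. One Newton step of any AET or kernel function method is one round, and so is one exact computation of leverage scores. All methods are started at a given central point and run in exact arithmetic. The results are as follows.

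- For even $m\ge144$ and $n$ a multiple of $2m$, there is an explicit problem on which every spectral method needs at least $\min\{\frac m4,\frac18\sqrt m\log\frac n\epsilon\}$ rounds (Theorem 4.6 and Corollary 4.7). Its data are diagonal, so the result holds for LO too.
- For $n=2m$ and $\epsilon\le n/2$, the best worst-case number of rounds is $\Theta(\min\{n,\sqrt n\log\frac n\epsilon\})$ (Theorem 4.9).
- Spectral methods that do not use leverage scores need at least $\sqrt n/8$ rounds to divide the gap by four on an explicit unweighted shortest path problem with $n$ arcs (Theorem 5.1).

Nothing is hidden from the method. It may read the data, solve the problem by other means, and only then select its transformations and step lengths. The restriction that matters is that a function of a matrix treats equal eigenvalues equally. Methods that break such ties, for instance with random right-hand sides, are not covered.

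Our instance is a chain along which a round can advance by only one link. This idea comes from the lower bounds for first-order methods [15,16]. The growing sequence of algebras that describes the rounds is related to colour refinement [8] and to the Jordan algebra reduction of Permenter and Parrilo [19]. Those works use the limit of such a sequence to shrink a problem. We make the sequence grow slowly and bound the gap attainable at each stage.

Section 2 recalls the SDO problem and the search directions. Section 3 defines spectral methods. Section 4 contains the construction and its analysis. Section 5 treats the shortest path problem, and Sect. 6 concludes.

### 1.1 Notations and terminology

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and Frobenius norm $\|\cdot\|_F$. The relation $A\succeq0$ means that $A$ is positive semidefinite. The all-ones vector is $e$, and products of vectors are componentwise. The diagonal matrix with diagonal $x$ is $\operatorname{Diag}(x)$, and $\operatorname{diag}(G)$ is the diagonal of $G$. The Kronecker product is $\otimes$, and $\log$ is the natural logarithm. For $p,v\in\mathbb R^2$ we put $\det(p,v)=p_1v_2-p_2v_1$.

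A *subalgebra* of $\mathbb R^n$ is a subspace that contains $e$ and is closed under products. Equivalently, it consists of all vectors that are constant on the classes of some partition of $\{1,\dots,n\}$.

## 2 The SDO problem and preliminaries

### 2.1 The central path in SDO

Let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent and let $\mathscr AX=(\langle A_i,X\rangle)_{i=1}^m$. We consider the pair

$$(P)\quad\min\{\langle C,X\rangle:\mathscr AX=b,\ X\succeq0\},\qquad(D)\quad\max\{b^Ty:\mathscr A^*y+S=C,\ S\succeq0\}.$$

The central path consists of the feasible triples with $XS=\mu I$, $\mu>0$. We call the problem *normalized* if $C=I$ and $b=\mathscr AI$. Then $(X,y,S)=(I,0,I)$ is a central point with gap $n$. Any problem with a known central point can be normalized by a scaling and a shift of $y$.

Let $\mathcal L=\ker\mathscr A$, let $\Pi$ be the orthogonal projection of $\mathbb S^n$ onto $\mathcal L$, and let $\Pi^\perp$ be the complementary projection. For a normalized problem, the linear constraints read $X\in I+\mathcal L$ and $S\in I+\mathcal L^\perp$. Feasible points satisfy

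$$b^Ty=n-\operatorname{tr}S,\qquad\langle X,S\rangle=\operatorname{tr}X+\operatorname{tr}S-n.\tag{2.1}$$

Both problems are strictly feasible, and we denote their common optimal value by $p^*$.

### 2.2 The search directions

For $X,S\succ0$ and $\mu>0$, the NT scaling is given by

$$P=\Big[X^{\frac12}\big(X^{\frac12}SX^{\frac12}\big)^{-\frac12}X^{\frac12}\Big]^{\frac12},\qquad V=\frac1{\sqrt\mu}PSP.$$

The direction associated with a transformation $\psi$ solves

$$\Delta X\in\mathcal L,\qquad\Delta S\in\mathcal L^\perp,\qquad\mathcal T\Delta X+\Delta S=R,\tag{2.2}$$

where $\mathcal TH=P^{-2}HP^{-2}$, $R=\sqrt\mu\,P^{-1}P_VP^{-1}$ and

$$P_V=\big(V\psi'(V^2)\big)^{-1}\big(\psi(I)-\psi(V^2)\big).$$

For $\psi(t)=t^{q/2}$ this gives $P_V=\frac2q(V^{1-q}-V)$, as in [22]. A kernel function $\varphi$ gives $P_V=-\varphi'(V)$. In every case, including the directions of [6,9], $P_V=h(V)$ for a scalar function $h$ applied to the eigenvalues of $V$.

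Whenever (2.2) is nonsingular, its solution is

$$\Delta X=(\Pi\mathcal T\Pi+\Pi^\perp)^{-1}\Pi R,\qquad\Delta S=R-\mathcal T\Delta X.\tag{2.3}$$

The only published result needed in our proofs is the following upper bound.

**Theorem 2.1** ([26]) *For a normalized problem with $n\ge4$ and for $0<\epsilon\le n/2$, the full NT-step algorithm with $\psi(t)=\sqrt t$, started at $(I,0,I)$, finds a feasible pair with $\langle X,S\rangle\le\epsilon$ in $\mathscr O(\sqrt n\log\frac n\epsilon)$ iterations.*

## 3 The class of spectral methods

For $\mathcal D\subseteq\mathbb S^n$, let $[\mathcal D]$ be the set of symmetric matrices in the real matrix algebra generated by $I$ and $\mathcal D$. By polynomial interpolation, $V\in[\mathcal D]$ implies $h(V)\in[\mathcal D]$ for every real function $h$ defined on the spectrum of $V$.

Let $\mathfrak A(\mathcal D)$ be the algebra of linear operators on $\mathbb S^n$ generated by the identity, the projection $\Pi$, and the maps

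$$H\mapsto FHG+GHF,\qquad F,G\in[\mathcal D].\tag{3.1}$$

This algebra is finite-dimensional. Hence it is closed under limits and contains the inverse of each of its invertible elements.

For an operator $\mathcal G$ on $\mathbb S^n$ and an orthonormal basis $(H_\nu)$ of $\mathbb S^n$, define the *partial trace*

$$\operatorname{ptr}(\mathcal G)=\frac12\sum_\nu\big(H_\nu\,\mathcal G(H_\nu)+\mathcal G(H_\nu)\,H_\nu\big).$$

It does not depend on the basis. When $\mathcal G$ is the orthogonal projection onto the span of the scaled constraint matrices, $\operatorname{ptr}(\mathcal G)$ is the matrix form of the leverage scores. For diagonal data it is the diagonal matrix of the usual leverage scores.

**Algorithm 1** Generic spectral method

> **Require:** a normalized problem and a tolerance $\epsilon>0$.
>
> **begin**
> $\mathcal D:=\{I\}$; $X:=I$; $S:=I$;
> **while** $(X,S)$ is not a feasible pair with $\langle X,S\rangle\le\epsilon$ **do**
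> &emsp;Choose any number of operators $\mathcal G\in\mathfrak A(\mathcal D)$ and matrices $R\in[\mathcal D]$;
> &emsp;Add the matrices $\mathcal G(R)$ and $\operatorname{ptr}(\mathcal G)$ to $\mathcal D$;
> &emsp;Choose new iterates $X,S\in[\mathcal D]$;
> **end while**
> **end**

One pass through the loop is a *round*. We do not restrict how the choices are made. A spectral method is *basic* if it computes no partial traces.

**Definition 3.1** Let $\mathcal K_0=\mathbb RI$ and

$$\mathcal K_{k+1}=\big[\{\mathcal G(R),\ \operatorname{ptr}(\mathcal G):\ \mathcal G\in\mathfrak A(\mathcal K_k),\ R\in\mathcal K_k\}\big].$$

Define $\mathcal K_k^\circ$ by the same recursion with the partial traces omitted.

Both sequences are increasing, and $\mathcal K^\circ_k\subseteq\mathcal K_k$. After $k$ rounds, the iterates of any spectral method lie in $\mathcal K_k$, and those of a basic one lie in $\mathcal K_k^\circ$. Conversely, every element of these spaces can be reached in $k$ rounds by a method of the corresponding type.

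**Lemma 3.2** *If $X,S\in\mathcal K_k^\circ$ are positive definite, then for every $\mu>0$ and every $h$, the NT direction with $P_V=h(V)$ satisfies $\Delta X,\Delta S\in\mathcal K^\circ_{k+1}$.*

*Proof* The matrices $P$, $V$ and $R$ are obtained from $X$ and $S$ by products and matrix functions, so they lie in $\mathcal K_k^\circ$. The operator $\mathcal T$ has the form (3.1). The claim follows from (2.3). □

Thus a Newton step of any AET or kernel function method is one basic round. The function, the update of $\mu$, and the primal and dual step lengths may all change from step to step. The class contains other methods as well.

- The HKM and AHO directions, and the primal and dual logarithmic barrier directions, have the form (2.2) with $\mathcal T$ built from the maps (3.1) and their inverses. Each costs one round.
- A corrector that uses products of earlier directions, as in [13], costs one more round.
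- At an infeasible iterate, a multiple of the residual can be moved into $R$, because $I$ satisfies both sets of linear constraints. Infeasible methods started at multiples of $I$ are therefore covered.
- The layered least-squares steps of [24] are limits of weighted least-squares steps and cost one round.
- Methods that alternate between weighted least-squares steps and leverage scores, as in [12,23], use one round for each, provided the scores are computed exactly.

**Remark 3.3** The class excludes operations that distinguish coordinates with identical histories. Examples are random sketches, rounding errors, and tie-breaking by index. It also excludes entrywise operations on $\Pi$ or on $y$. In particular, the randomized implementations in [12,20] are not spectral methods.

For LO we use the same definitions with vectors in place of matrices, componentwise multiplication in place of (3.1), and $\operatorname{diag}$ in place of $\operatorname{ptr}$. The lower bounds below then hold with the same proofs, after deleting the off-diagonal entries.

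## 4 Analysis of spectral methods

In this section we give a criterion that confines the spaces $\mathcal K_k$, construct a problem that meets it, and bound the gap attainable in $\mathcal K_k$.

Suppose that all $A_i$ are diagonal. Then $\Pi$ fixes the off-diagonal entries. On the diagonal it acts as the orthogonal projection $\pi$ of $\mathbb R^n$ onto $\{x:\mathscr A\operatorname{Diag}(x)=0\}$.

**Lemma 4.1** *Let the $A_i$ be diagonal. Let $J_0,\dots,J_K$ be subalgebras and $E_0,\dots,E_{K-1}$ subspaces of $\mathbb R^n$ such that, for $k<K$,*

$$J_k\subseteq E_k\subseteq J_{k+1},\qquad J_kE_k\subseteq E_k,\qquad\pi E_k\subseteq E_k.\tag{4.1}$$

(1) *Then $\mathcal K_k^\circ\subseteq\operatorname{Diag}(J_k)$ for all $k\le K$.*

(2) *Suppose also that $\operatorname{diag}(G)\in J_{k+1}$ for every $k<K$ and every $G$ in the matrix algebra generated by $\pi$ and $\operatorname{Diag}(J_k)$. Then $\mathcal K_k\subseteq\operatorname{Diag}(J_k)$ for all $k\le K$.*

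*Proof* Both claims hold for $k=0$, and we argue by induction. Let $\mathcal G\in\mathfrak A(\operatorname{Diag}(J_k))$.

The map (3.1) formed from $\operatorname{Diag}(u)$ and $\operatorname{Diag}(w)$ multiplies the entry $(i,l)$ by $u_iw_l+w_iu_l$. Hence $\mathcal G$ acts on the diagonal by a matrix $G$ in the algebra generated by $\pi$ and $\operatorname{Diag}(J_k)$. It multiplies each off-diagonal entry $(i,l)$ by a number $\gamma(i,l)$ that depends only on the classes of $i$ and $l$ in the partition defining $J_k$.

By (4.1), $GJ_k\subseteq GE_k\subseteq E_k\subseteq J_{k+1}$. Since $J_{k+1}$ is a subalgebra, this proves the induction step for (1).

For (2), compute the partial trace in the standard orthonormal basis of $\mathbb S^n$. It is the diagonal matrix with entries

$$G_{ii}+\frac12\sum_{l\ne i}\gamma(i,l).$$

The first term defines a vector in $J_{k+1}$ by assumption. The second depends only on the class of $i$, so it defines a vector in $J_k$. □

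### 4.1 The construction

Fix integers $r\ge1$ and $M\ge r(r+1)$, and an even integer $d\ge2$. Put

$$m=2M,\qquad n=md.$$

Divide the coordinates of $\mathbb R^{2M}$ into $M$ *cells*, where cell $j$ consists of $(j,+)$ and $(j,-)$. Let $c_j$ be the indicator vector of cell $j$. Let $g_j$ equal $1$ at $(j,+)$, equal $-1$ at $(j,-)$, and vanish elsewhere. Define

$$f_0=-\frac1re,\qquad f_j=c_j-\frac1{M-j}\sum_{l>j}c_l\quad(1\le j<M).$$

The vectors $f_0,g_1,f_1,g_2,\dots,f_{M-1},g_M$ form an orthogonal basis of $\mathbb R^{2M}$. Indeed, each $g_j$ is orthogonal to all vectors that are constant on cell $j$. For $i<j$, the vector $f_i$ is constant on the support of $f_j$, and the entries of $f_j$ sum to zero.

For $j=1,\dots,M$, set

$$a_j=f_{j-1}+g_j,\qquad a_j'=f_{j-1}-\tfrac12\|f_{j-1}\|^2g_j.$$

These two vectors are an orthogonal basis of the plane spanned by $f_{j-1}$ and $g_j$. Let $N=\operatorname{span}\{a_1,\dots,a_M\}$, so that $N^\perp=\operatorname{span}\{a_1',\dots,a_M'\}$.

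We now take $d$ copies of each coordinate. Let $\omega_0\in\mathbb R^d$ be the all-ones vector, and let $\omega_1\in\{1,-1\}^d$ have sum zero. The problem $\mathbf P(M,r,d)$ is the normalized problem with the $m$ constraint matrices

$$\operatorname{Diag}(a_j'\otimes\omega_0),\qquad\operatorname{Diag}(a_j\otimes\omega_1),\qquad j=1,\dots,M.\tag{4.2}$$

They are mutually orthogonal. After multiplication by $r^2$ for $j=1$, and by $M-j+1$ for $j\ge2$, their entries are integers of absolute value at most $m$.

The first family in (4.2) creates the chain. In a weighted inner product, a link $a_j$ stays decoupled from the earlier links as long as the weights on its support are equal. The second family ensures that leverage scores reveal nothing about the distant cells.

For $0\le k<M$, let $J_k$ be the subalgebra of vectors in $\mathbb R^{2M}$ that are constant on the union of the cells $k+1,\dots,M$. Counting dimensions gives

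$$J_k=\operatorname{span}\{f_0,g_1,f_1,\dots,g_k,f_k\}.$$

**Lemma 4.2** *For $\mathbf P(M,r,d)$ and $0\le k<M$, we have $\mathcal K_k\subseteq\operatorname{Diag}(J_k\otimes\omega_0)$.*

*Proof* Let $\pi_N$ be the orthogonal projection onto $N$. Let $Q_0,Q_1,Q_2$ be the orthogonal projections of $\mathbb R^d$ onto $\mathbb R\omega_0$, $\mathbb R\omega_1$ and $\{\omega_0,\omega_1\}^\perp$. Their diagonals are constant, with values $1/d$, $1/d$ and $1-2/d$. By (4.2),

$$\pi=\pi_N\otimes Q_0+(I-\pi_N)\otimes Q_1+I\otimes Q_2.\tag{4.3}$$

For $k<M-1$, put $E_k=J_k+\mathbb Rg_{k+1}$, so that $J_k\subseteq E_k\subseteq J_{k+1}$. The space $E_k$ is spanned by the vectors $a_j,a_j'$ with $j\le k+1$. Hence $E_k$ and $E_k^\perp$ are invariant under $\pi_N$.

Every vector of $E_k^\perp$ vanishes on the first $k$ cells. Therefore each matrix in $\operatorname{Diag}(J_k)$ acts on $E_k^\perp$ as a scalar. Being symmetric, it also preserves $E_k$. Thus the spaces $J_k\otimes\omega_0$ and $E_k\otimes\omega_0$ satisfy (4.1).

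It remains to verify the hypothesis of Lemma 4.1(2). Let $G$ be a noncommutative polynomial in $\pi$ and in matrices $\operatorname{Diag}(w)\otimes I$ with $w\in J_k$. By (4.3),

$$G=G_0\otimes Q_0+G_1\otimes Q_1+G_2\otimes Q_2.$$

Here $G_0$, $G_1$ and $G_2$ are the same polynomial in the matrices $\operatorname{Diag}(w)$, with $\pi$ replaced by $\pi_N$, $I-\pi_N$ and $I$, respectively. Consequently,

$$\operatorname{diag}(G)=\Big(\frac1d\operatorname{diag}(G_0+G_1)+\Big(1-\frac2d\Big)\operatorname{diag}(G_2)\Big)\otimes\omega_0.$$

Clearly $\operatorname{diag}(G_2)\in J_k$. On $E_k^\perp$ all the matrices $\operatorname{Diag}(w)$ are scalars. So there are numbers $\alpha,\beta$ such that, on $E_k^\perp$,

$$G_0=\alpha\pi_N+\beta(I-\pi_N),\qquad G_1=\alpha(I-\pi_N)+\beta\pi_N.$$

The matrix $G_0+G_1-(\alpha+\beta)I$ thus vanishes on $E_k^\perp$ and preserves $E_k$. It is therefore a sum of matrices $uv^T$ with $u,v\in E_k$. Each of these has diagonal $uv\in J_{k+1}$. Hence $\operatorname{diag}(G)\in J_{k+1}\otimes\omega_0$, and Lemma 4.1 applies. □

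### 4.2 The gap attainable after $k$ rounds

Fix $0\le k<M$. For $u\in\mathbb R^{k+1}$, define

$$x(u)=e+\sum_{j=1}^ku_ja_j+u_{k+1}f_k,$$

and

$$z_0=1-\frac{u_1}r,\qquad z_j=z_{j-1}-\frac{u_{j+1}}{M-j}\quad(1\le j\le k).\tag{4.4}$$

For $j\le k$, the entries of $x(u)$ at $(j,\pm)$ are $z_{j-1}+u_{j+1}\pm u_j$. All entries in the later cells equal $z_k$. Moreover, $e^Tx(u)=2Mz_0$.

Let $w_j=z_{j-1}+u_{j+1}-u_j$ be the entry at $(j,-)$, and let $v_j=(u_{j+1},z_j)^T$. Then, for $1\le j\le k$,

$$v_{j-1}=T_jv_j-w_j\binom10,\qquad T_j=\begin{pmatrix}1+\frac1{M-j}&1\\[2pt]\frac1{M-j}&1\end{pmatrix},\qquad\det T_j=1.\tag{4.5}$$

For a nonzero vector $p\in\mathbb R^2_+$, write $T_1\cdots T_k\,p=(\alpha,\beta)^T$ and set

$$\ell_k(p)=\alpha+r\beta>0,\qquad\zeta_k(p)=\frac{r\beta}{\alpha+r\beta}.$$

**Lemma 4.3** *Let $p\in\mathbb R^2_+$ be nonzero.*

(1) *If $w_1,\dots,w_k\ge0$ and $\det(p,v_k)\ge0$, then $z_0\ge\zeta_k(p)$.*

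(2) *There is a $u$ such that $x(u)\ge0$, $z_0=\zeta_k(p)$, and $v_k$ is a positive multiple of $p$.*

*Proof* Put $p^{(j)}=T_{j+1}\cdots T_k\,p=(\alpha_j,\beta_j)^T$. These vectors are nonnegative. By (4.5),

$$\det(p^{(j-1)},v_{j-1})=\det(p^{(j)},v_j)+w_j\beta_{j-1}.$$

Under the assumptions of (1), it follows that $\alpha_0z_0-\beta_0u_1\ge0$. Substituting $u_1=r(1-z_0)$ proves (1).

For (2), define $u$ and $z$ by $v_j=rp^{(j)}/\ell_k(p)$. Then $z_0+u_1/r=1$ and $v_{j-1}=T_jv_j$. Hence (4.4) holds and every $w_j$ is zero. The entries of $x(u)$ are $2u_j$, $0$ and $z_k$, all of which are nonnegative. Finally, $z_0=r\beta_0/\ell_k(p)=\zeta_k(p)$. □

The two extreme choices of $p$ give the numbers

$$\overline z_k=\zeta_k\big((0,1)^T\big),\qquad\underline z_k=\zeta_k\big((1,0)^T\big).$$

They bound the primal and dual objective values that can be reached in $k$ rounds.

**Lemma 4.4** *For $\mathbf P(M,r,d)$ and $0\le k<M$, the following statements hold.*

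(1) *If $X\in\mathcal K_k$ is feasible for $(P)$, then $\operatorname{tr}X\ge n\overline z_k$.*

(2) *If $(y,S)$ is feasible for $(D)$ and $S\in\mathcal K_k$, then $b^Ty\le n\underline z_k$.*

(3) *$n\underline z_k\le p^*\le n\overline z_k$.*

*Proof* (1) By Lemma 4.2, $X=\operatorname{Diag}(x\otimes\omega_0)$ with $x\in J_k$. Feasibility gives $x\ge0$ and $x-e=\sum_{j=1}^Mu_ja_j$. Since $J_k$ is orthogonal to $g_j$ for $j>k$, we have $u_j=0$ for $j>k$. Thus $x=x(u)$ with $u_{k+1}=0$. Lemma 4.3(1) with $p=(0,1)^T$ yields $\operatorname{tr}X=nz_0\ge n\overline z_k$.

(2) Similarly, $S=\operatorname{Diag}(s\otimes\omega_0)$ with $s\ge0$ and $s-e\in N^\perp\cap J_k$. The vector $s-e$ is orthogonal to $a_{k+1}$ and to $g_{k+1}$, hence also to $f_k$. So it is orthogonal to $x(u)-e$ for every $u$. Let $\tilde x$ be the point given by Lemma 4.3(2) for $p=(1,0)^T$. Then

$$0\le\tilde x^Ts=e^T\tilde x+e^Ts-2M=2M\underline z_k+e^Ts-2M.$$

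Multiplying by $d$ and using (2.1) proves (2).

(3) The point given by Lemma 4.3(2) for $p=(0,1)^T$ has $u_{k+1}=0$, so it lies in $e+N$. It gives a feasible matrix of trace $n\overline z_k$, which proves the upper bound.

For the lower bound, let $X$ be any feasible matrix. Average its diagonal over the $d$ copies of each coordinate to obtain $x\in\mathbb R^{2M}_+$. The first family of constraints in (4.2) gives $x=e+\sum_{j=1}^Mu_ja_j$. The difference $x-x(u_1,\dots,u_{k+1})$ is supported on the cells after $k$ and has sum zero. Hence $w_1,\dots,w_k\ge0$. Also $z_k\ge0$, because $z_k$ is the average of $x$ over these later cells. Lemma 4.3(1) with $p=(1,0)^T$ now gives $\operatorname{tr}X=nz_0\ge n\underline z_k$. □

We next estimate how quickly these bounds approach each other. From now on, $\lambda=1+\frac1r$.

**Lemma 4.5** *If $0\le k\le M-r(r+1)$, then $\overline z_k-\underline z_k\ge\lambda^{-2k}$. If $0\le k\le M-r(r+2)$, then also*

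$$\overline z_k-\overline z_{k+r}\ge\frac13\lambda^{-2k},\qquad\underline z_{k+r}-\underline z_k\ge\frac{r^2}{3M}\lambda^{-2k}.$$

*Proof* Since $\det(T_1\cdots T_k)=1$, direct subtraction gives

$$\zeta_k(p)-\zeta_k(p')=\frac{r\det(p',p)}{\ell_k(p)\,\ell_k(p')}.\tag{4.6}$$

For $j\le M-r(r+1)$ we have, componentwise,

$$(1,r)\,T_j=\Big(1+\frac{r+1}{M-j},\ r+1\Big)\le\lambda\,(1,r).$$

Therefore

$$\ell_k(p)\le\lambda^k(p_1+rp_2)\qquad\text{for }k\le M-r(r+1).\tag{4.7}$$

Taking $p=(0,1)^T$ and $p'=(1,0)^T$ in (4.6) proves the first inequality.

Now let $k\le M-r(r+2)$ and $T=T_{k+1}\cdots T_{k+r}$. Then $\zeta_{k+r}(p)=\zeta_k(Tp)$. By (4.7) and $\lambda^r\le3$,

$$\ell_k(Tp)=\ell_{k+r}(p)\le3\lambda^k(p_1+rp_2).$$

Each $T_j$ dominates both $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1/M&1\end{smallmatrix}\right)$ entrywise. So the off-diagonal entries of $T$ satisfy $T_{12}\ge r$ and $T_{21}\ge r/M$. Formula (4.6) gives

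$$\overline z_k-\overline z_{k+r}\ge\frac{r\,T_{12}}{r\lambda^k\cdot3r\lambda^k},\qquad\underline z_{k+r}-\underline z_k\ge\frac{r\,T_{21}}{3\lambda^k\cdot\lambda^k},$$

and the remaining inequalities follow. □

We can now state the main result.

**Theorem 4.6** *Apply any spectral method to $\mathbf P(M,r,d)$. If $0\le k\le M-r(r+1)$, every feasible pair obtained in $k$ rounds satisfies*

$$\langle X,S\rangle\ge n\Big(1+\frac1r\Big)^{-2k}.$$

*If $0\le k\le M-r(r+2)$, every primal feasible $X$ and every dual feasible $(y,S)$ obtained in $k$ rounds satisfy, separately,*

$$\langle C,X\rangle-p^*\ge\frac n3\Big(1+\frac1r\Big)^{-2k},\qquad p^*-b^Ty\ge\frac{nr^2}{3M}\Big(1+\frac1r\Big)^{-2k}.$$

*Proof* By (2.1) and Lemma 4.4, the gap is at least $n(\overline z_k-\underline z_k)$. Lemma 4.4(3), applied with $k+r$ in place of $k$, shows that the primal error is at least $n(\overline z_k-\overline z_{k+r})$ and the dual error is at least $n(\underline z_{k+r}-\underline z_k)$. Lemma 4.5 completes the proof. □

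**Corollary 4.7** *Let $m\ge144$ be even, let $n$ be a multiple of $2m$, and let $r=\lfloor\sqrt m/3\rfloor$. For every $0<\epsilon<n$, every spectral method applied to $\mathbf P(m/2,r,n/m)$ needs at least*

$$\min\Big\{\frac m4,\ \frac{\sqrt m}8\log\frac n\epsilon\Big\}$$

*rounds to find a feasible pair with gap at most $\epsilon$. To find only a primal, or only a dual, $\epsilon$-optimal feasible point, the same bound holds with $24\epsilon$ in place of $\epsilon$.*

*Proof* Since $\sqrt m\ge12$, we have $r\ge\sqrt m/4$ and $r(r+2)\le\frac m9+\frac m{18}\le\frac m4$. Hence all parts of Theorem 4.6 apply for $k\le m/4$. If the gap is at most $\epsilon$ after $k\le m/4$ rounds, then

$$\log\frac n\epsilon\le2k\log\lambda\le\frac{2k}r\le\frac{8k}{\sqrt m}.$$

The last assertion follows in the same way from $r^2/(3M)\ge1/24$. □

Take $n=2m$. By Lemma 3.2, the algorithm of [22] then needs at least $\min\{\frac n8,\frac1{12}\sqrt n\log\frac n\epsilon\}$ iterations on this problem, for every $q$ and every rule for updating $\mu$. The same is true for every other transformation and every kernel function.

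Giving up feasibility does not avoid the bound.

**Corollary 4.8** *For $\mathbf P(M,r,d)$, let $k+1\le M-r(r+1)$ and let $X,S\in\mathcal K_k$ be positive semidefinite. Put $\rho_p=\|\Pi^\perp(X-I)\|_F$ and $\rho_d=\|\Pi(S-I)\|_F$. Then*

$$(\operatorname{tr}X+\operatorname{tr}S-n)+2n(\rho_p+\rho_d)\ge n\lambda^{-2k-2}.$$

*Proof* The matrices

$$X'=\frac{X-\Pi^\perp(X-I)+\rho_pI}{1+\rho_p},\qquad S'=\frac{S-\Pi(S-I)+\rho_dI}{1+\rho_d}$$

are feasible and lie in $\mathcal K_{k+1}$. They satisfy $\operatorname{tr}X'\le\operatorname{tr}X+2n\rho_p$ and $\operatorname{tr}S'\le\operatorname{tr}S+2n\rho_d$. Apply (2.1) and Theorem 4.6 to $(X',S')$. □

Finally, we show that the order of the lower bound is correct when $n=2m$, including its saturation for very small $\epsilon$.

**Theorem 4.9** *Let $n\ge288$ be a multiple of $4$ and let $0<\epsilon\le n/2$. Let $k^*(n,\epsilon)$ be the least $k$ such that, for every normalized SDO problem of order $n$ with $n/2$ constraints, $\mathcal K_k$ contains a feasible pair with gap at most $\epsilon$. Then*

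$$k^*(n,\epsilon)=\Theta\Big(\min\Big\{n,\ \sqrt n\log\frac n\epsilon\Big\}\Big).$$

*The same holds with $\mathcal K_k^\circ$ in place of $\mathcal K_k$.*

*Proof* The lower bound is Corollary 4.7. Theorem 2.1 and Lemma 3.2 give the upper bound $\mathscr O(\sqrt n\log\frac n\epsilon)$. It remains to show that $\mathcal K^\circ_m$ contains an optimal pair, where $m=n/2$. We use the invariance argument of [19].

The dimensions of $\mathcal K_k^\circ\cap\mathcal L^\perp$ are nondecreasing and at most $m$. So for some $k\le m$, this intersection is the same at $k$ and at $k+1$. Then

$$\Pi^\perp\mathcal K^\circ_k\subseteq\mathcal K^\circ_{k+1}\cap\mathcal L^\perp\subseteq\mathcal K^\circ_k.$$

Thus every generator of $\mathfrak A(\mathcal K_k^\circ)$ preserves $\mathcal K^\circ_k$, and the sequence is constant from $k$ on. By Theorem 2.1, $\mathcal K_k^\circ$ contains feasible pairs with arbitrarily small gap. These pairs are bounded by (2.1). A limit point along which the gap tends to zero is an optimal pair in $\mathcal K^\circ_k$. □

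The bound $m$ in this proof is a statement about rounds only. It does not limit the work needed to select the optimal pair within $\mathcal K_m^\circ$.

**Remark 4.10** Theorem 4.6 cannot be obtained by counting the straight segments needed to follow the central path in a wide neighborhood. For diagonal data, the Cauchy–Schwarz inequality gives $xs\ge\frac\mu2e$ along the whole segment between the $\mu$-center and the $\frac\mu2$-center, while the gap is at most $n\mu$. So $\mathscr O(\log\frac n\epsilon)$ such segments suffice. Long steps exist, but no choice of $\psi$ generates their directions quickly.

## 5 A shortest path example

The same obstruction occurs for network matrices. Fix an integer $r\ge1$ and take nodes $\mathsf s_j,\mathsf t_j$ for $j=0,\dots,r$. A *long path* is a directed path of $2r$ arcs whose interior nodes belong to no other path. The arcs of our graph form the following blocks.

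- Block $0$ consists of $2r+2$ long paths from $\mathsf s_0$ to $\mathsf t_0$.
- For $1\le j\le r$, block $j$ consists of two long paths from $\mathsf s_j$ to $\mathsf t_j$, the *straight* arcs $\mathsf s_{j-1}\to\mathsf s_j$ and $\mathsf t_j\to\mathsf t_{j-1}$, and the *cross* arcs $\mathsf t_{j-1}\to\mathsf s_j$ and $\mathsf t_j\to\mathsf s_{j-1}$.

The graph has $n=8r(r+1)$ arcs. Let $A$ be its node–arc incidence matrix with one redundant row deleted, and consider the normalized problem

$$\min\{e^Tx:\ Ax=Ae,\ x\ge0\}.\tag{5.1}$$

Within each block $j\ge1$, every node has equal in-degree and out-degree. So (5.1) asks to send $2r+2$ units from $\mathsf s_0$ to $\mathsf t_0$ along shortest paths. Every directed path from $\mathsf s_0$ to $\mathsf t_0$ contains a long path, so the distance is $2r$ and $p^*=n/2$.

The dual slacks have the form $s=e+\tau$, where $\tau$ is a *tension*. This means that $\tau_{uv}=y_u-y_v$ on each arc $u\to v$, for some potential $y$. The tensions form the orthogonal complement of the circulations.

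**Theorem 5.1** *Apply any basic spectral method to (5.1). Every dual feasible point obtained in $k<r$ rounds satisfies $b^Ty\le\frac krp^*$. In particular, at least $\sqrt n/8$ rounds are needed to reduce the gap from $n$ to $n/4$.*

*Proof* Let $J$ be the subalgebra of vectors that, within each block, are constant on the arcs of the long paths, constant on the straight arcs, and constant on the cross arcs. We define new vectors $f_j$ and $g_j$ in $J$, both supported on block $j$.

- For $0\le j\le r$, the vector $f_j$ equals $-1/r$ on the long paths and $1$ on the straight and cross arcs.
- For $1\le j\le r$, the vector $g_j$ equals $-1$ on the straight arcs, $1$ on the cross arcs, and $0$ on the long paths.

Put $g_{r+1}=0$. These vectors are mutually orthogonal, and all except $f_0$ have sum zero. For $0\le j\le r$, the vector $\tau_j=f_j+g_{j+1}$ is a tension. Its potential is $-1$ at $\mathsf s_j$, is $1$ at $\mathsf t_j$, is linear along the long paths of block $j$, and vanishes elsewhere.

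Regard $w\in J$ as a flow. It is conserved at the interior nodes of the long paths. Reversing all arcs and exchanging $\mathsf s_j$ with $\mathsf t_j$ preserves the arc types in each block. Hence the net outflow at $\mathsf s_j$ equals the net inflow at $\mathsf t_j$, and $w^T\tau_j$ is $-2$ times this number. So if $w\in J$ is orthogonal to all $\tau_j$, it is a circulation. It follows that, on $J$, the projection $I-\pi$ onto the tensions coincides with the projection onto $\operatorname{span}\{\tau_0,\dots,\tau_r\}$.

Let $J_k$ consist of the vectors in $J$ that are constant on the union of the blocks after $k$. For $k<r$, let $E_k=J_k+\mathbb Rg_{k+1}$. Then $J_k\subseteq E_k\subseteq J_{k+1}$ and $J_kE_k\subseteq E_k$. The vectors $\tau_j$ are mutually orthogonal. They belong to $E_k$ for $j\le k$ and are orthogonal to $E_k$ for $j>k$. Thus $\pi E_k\subseteq E_k$, and Lemma 4.1(1) applies.

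A dual slack $s$ obtained in $k<r$ rounds therefore lies in $J_k$, and $s=e+\sum_ju_j\tau_j$. Since $s-e$ is orthogonal to $g_{k+1}$, we have $u_k=0$. On the straight arcs of block $j+1$, the condition $s\ge0$ reads $1-u_j+u_{j+1}\ge0$. Hence $u_0\le k$, and

$$b^Ty=n-e^Ts=-u_0\,e^Tf_0=4(r+1)u_0\le\frac krp^*.$$

The gap is then at least $\frac n2(1-\frac kr)$. To reach $n/4$ requires $k\ge r/2$, and $r\ge\sqrt n/4$ because $n\le16r^2$. □

## 6 Conclusion

We have constructed an explicit problem on which every spectral method needs $\Omega(\min\{m,\sqrt m\log\frac n\epsilon\})$ rounds, when started at the central point and run in exact arithmetic. For $n=2m$ and $\log\frac n\epsilon=\mathscr O(\sqrt n)$, the full NT-step method with $\psi(t)=\sqrt t$ is therefore optimal in this class up to a constant factor. In that range, no other transformation, kernel function, neighborhood or step-size rule can lower the order of the worst-case bound. The same is true of additional linear solves within a round and of exact leverage scores.

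A method with a better order must use an operation outside the class, such as those listed in Remark 3.3. Our proof relies on exact ties and gives no bound for such methods. It also leaves open the best constant in Theorem 4.9, and whether the bound for networks in Theorem 5.1 persists when leverage scores are allowed.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig (2018) Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom., 2(1), 140–178
2. X. Allamigeon, S. Gaubert, N. Vandame (2022) No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186
3. K. M. Anstreicher (2000) The volumetric barrier for semidefinite programming. Math. Oper. Res., 25, 365–380
4. Y. Q. Bai, M. El Ghami, C. Roos (2004) A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim., 15, 101–128
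5. Zs. Darvay (2003) New interior-point algorithms in linear programming. Adv. Model. Optim., 5(1), 51–92
6. Zs. Darvay, P. R. Takács (2018) New method for determining search directions for interior-point algorithms in linear optimization. Optim. Lett., 12, 1099–1116
7. A. Deza, E. Nematollahi, T. Terlaky (2008) How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program., 113, 1–14
8. M. Grohe, K. Kersting, M. Mladenov, E. Selman (2014) Dimension reduction via colour refinement. In: Algorithms – ESA 2014, Springer, 505–516
9. L. Guerra (2022) A class of new search directions for full-NT step feasible interior point method in semidefinite optimization. RAIRO-Oper. Res., 56, 3955–3971
10. N. Karmarkar (1984) A new polynomial-time algorithm for linear programming. Combinatorica, 4, 373–395
11. B. Kheirfam, A. Nasrollahi (2018) A full-Newton step interior-point method based on a class of specific algebra transformation. Fundam. Inform., 163, 325–337
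12. Y. T. Lee, A. Sidford (2019) Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033
13. S. Mehrotra (1992) On the implementation of a primal-dual interior point method. SIAM J. Optim., 2, 575–601
14. M. Mut, T. Terlaky (2014) A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University
15. A. S. Nemirovski, D. B. Yudin (1983) Problem Complexity and Method Efficiency in Optimization. Wiley, New York
16. Yu. Nesterov (2004) Introductory Lectures on Convex Optimization. Kluwer, Boston
17. Yu. Nesterov, M. J. Todd (2002) On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math., 2, 333–361
18. J. Peng, C. Roos, T. Terlaky (2002) Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program., 93, 129–171
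19. F. Permenter, P. A. Parrilo (2020) Dimension reduction for semidefinite programs via Jordan algebras. Math. Program., 181, 51–84
20. Z. Song, R. Zhang (2026) A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757
21. M. J. Todd, Y. Ye (1996) A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res., 62, 233–252
22. I. Touil (2026) A primal-dual interior-point method with full-Newton step for semidefinite optimization. Indian J. Pure Appl. Math., 57, 1532–1550
23. P. M. Vaidya (1996) A new algorithm for minimizing convex functions over convex sets. Math. Program., 73, 291–341
24. S. A. Vavasis, Y. Ye (1996) A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program., 74, 79–120
25. A. Vladu (2025) Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619
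26. G. Q. Wang, Y. Q. Bai (2009) A new primal-dual path-following interior-point algorithm for semidefinite optimization. J. Math. Anal. Appl., 353, 339–349
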